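# An elementary convergence proof for a constrained actor–critic algorithm with block-constant perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained convergence proof for a Lagrangian actor–critic algorithm of the kind proposed by Bhatnagar (2010) for discounted cost constrained Markov decision processes. The critics use linear temporal difference (TD) learning. The actor uses simultaneous perturbations of a fixed size δ, which we hold constant over growing blocks of time. Under irreducibility, smoothness, rank and step-size conditions, the unprojected critics are bounded and track their targets. With the multipliers frozen and δ small, the actor almost surely approaches any prescribed neighborhood of the stationary set of the TD-approximated Lagrangian, provided its stationary values contain no interval. If all its stationary points are minimizers, the full algorithm likewise approaches the dual optimal multipliers and their minimizing policies. The only limit theorem used is the convergence of square-integrable martingales. Three examples show that some restrictions of this kind are unavoidable.

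*Keywords:* Constrained Markov decision processes; Discounted cost; Function approximation; Actor–critic algorithm; Moreau envelope

## 1. Introduction

This article is about learning a policy for a constrained Markov decision process (C-MDP) [2] from simulated transitions, with value functions represented through features. Borkar [3] gave an actor–critic algorithm for the look-up table case with average costs. Bhatnagar [1] treated discounted costs, several constraints and function approximation. His algorithm combines a TD critic, an actor driven by simultaneous perturbation stochastic approximation (SPSA) [4], and a recursion for the Lagrange multipliers. He states that it converges almost surely to a locally optimal policy. Related algorithms appear in [5–7].

The almost sure analyses in this line of work use the ordinary differential equation (ODE) method. Between them, those of [3,6,7] call on the Borkar–Meyn stability theorem, the two-timescale theorem, the Kushner–Clark and Hirsch lemmas, and an envelope theorem. The finite-time analysis in [8] concerns average costs, projects the critic and assumes geometric mixing. A recent stability theorem for two timescales with Markov noise [9] again goes through limiting ODEs.

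Our proof needs none of these tools. It rests on three observations.

1. Over a short window, a single trajectory has the statistics of some stationary policy, however the actions are chosen. The critics are therefore stable whatever the actor does.
2. A Moreau envelope of the Lagrangian decreases along the actor's iterates, up to small errors. This deals with the projection and the SPSA bias in one inequality.
3. The constraint vector at an approximate minimizer of the Lagrangian is an approximate supergradient of the dual function.

The ingredients have precedents. The matrix inequality in Lemma 1 is due to Tsitsiklis and Van Roy [10]. Lemma 2 is a finite-state form of the occupation measure argument of [11], and averaging over windows is classical [12]. Boundedness of on-policy learning under changing policies goes back to Gordon [13]. The Moreau envelope was used as a Lyapunov function by Davis and Drusvyatskiy [14], and for zeroth-order methods in [15]. The level-crossing argument is standard (see [16]), as is the use of approximate supergradients [17]. Our contribution is to assemble these into a complete elementary proof.

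**Scope.** The text of [1] available to us ends in its Section 2, before the algorithm and theorems are stated. We have reconstructed both from its abstract and introduction and from the closely related analysis in [6] (see Theorem 7 of the arXiv version). We cannot certify that our statements match those of [1]. Moreover, we do not prove convergence to a locally optimal policy without qualification. Our restrictions are as follows.

- The critic's step sizes are nonincreasing, and each perturbation is held long enough for the critic to respond, as in the nested loops of [6]. If it is redrawn at every instant, the actor theorem is false (Example 1).
- The actor theorem needs the stationary values to contain no interval. This is automatic for smooth policies on a box. We do not know whether it can be dropped in general.
- The multiplier theorem needs stationary points to be minimizers, globally or on a region that traps the iterates. Without some such condition there may be no local saddle point at all (Example 2).
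- Convergence is to an ε-neighborhood. For fixed δ, exact convergence to the saddle point can fail (Example 3).

Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 treats the critics, the actor and the multipliers in turn, and then gives the examples. Section 5 concludes.

## 2. The framework and problem formulation

The state space $S$ and the action sets $A(i)$ are finite. Given the past and the state–action pair $(X_n,Z_n)=(i,z)$, the next state has law $p(i,z,\cdot)$. The uniformly bounded costs $c(n)\in\mathbb R$ and $g(n)\in\mathbb R^N$ then have conditional means $c(i,z)$ and $g(i,z)$. For an initial law $\beta$ and a discount factor $\gamma\in(0,1)$, the C-MDP is to minimize $E\sum_n\gamma^nc(n)$ subject to $E\sum_n\gamma^ng_k(n)\le\alpha_k$ for $k=1,\dots,N$.

A stationary randomized policy (SRP) $\pi$ gives a distribution $\pi(i,\cdot)$ on each $A(i)$. The SRPs form a compact set. We write $P^\pi$ for the transition matrix, and $r^\pi(i)=\sum_z\pi(i,z)r(i,z)$ for any table of costs $r$.

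**Assumption 1.** $P^\pi$ is irreducible for every SRP $\pi$.

**Assumption 2.** The SRP $\pi^\theta$ is continuously differentiable in $\theta$ on an open set containing the compact convex set $C\subset\mathbb R^d$.

**Assumption 3.** The matrix $\Phi$ whose rows are the feature vectors $f_i^\top$, $i\in S$, has full column rank.

Let $d^\pi$ be the stationary distribution, $D^\pi=\operatorname{diag}(d^\pi)$, and $\mathbf 1$ the vector of ones. Put
$$Q(\pi)=I-P^\pi+\mathbf 1\mathbf 1^\top,\qquad M(\pi)=\Phi^\top D^\pi(I-\gamma P^\pi)\Phi .$$

**Lemma 1.** *$Q(\pi)$ is invertible and $(d^\pi)^\top=\mathbf 1^\top Q(\pi)^{-1}$. There is a $\mu>0$ such that $x^\top M(\pi)x\ge\mu|x|^2$ for all $x$ and all SRPs $\pi$.*

*Proof.* Clearly $(d^\pi)^\top Q(\pi)=\mathbf 1^\top$. So $Q(\pi)x=0$ implies $\mathbf 1^\top x=0$, and hence $P^\pi x=x$. By irreducibility $x$ is constant, and so $x=0$. In particular, $d^\pi$ is continuous in $\pi$.

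For the stationary chain, put $\zeta_n=x^\top f_{X_n}$. Since $E\zeta_0\zeta_1\le E\zeta_0^2$,
$$x^\top M(\pi)x=E[\zeta_0^2-\gamma\zeta_0\zeta_1]\ge(1-\gamma)\sum_i d^\pi(i)(x^\top f_i)^2 .$$
The right side is continuous and positive on the compact set of pairs $(\pi,x)$ with $|x|=1$. ∎

The TD fixed point for the cost $r$ is $w(\pi,r)=M(\pi)^{-1}\Phi^\top D^\pi r^\pi$. With $\bar f=\sum_i\beta(i)f_i$, define
$$J(\theta)=\bar f^\top w(\pi^\theta,c),\qquad G_k(\theta)=\bar f^\top w(\pi^\theta,g_k)-\alpha_k .$$
These functions are continuously differentiable by Lemma 1. They equal the true objective and constraint functions when the value functions lie in the range of $\Phi$. The problem that the critics present to the actor is
$$\text{minimize }J(\theta)\quad\text{subject to }\theta\in C,\ G(\theta)\le0. \tag{1}$$

For $\lambda\in\Lambda=[0,\lambda_{\max}]^N$, let
$$L(\theta,\lambda)=J(\theta)+\lambda^\top G(\theta),\qquad q(\lambda)=\min_{\theta\in C}L(\theta,\lambda).$$
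The dual function $q$ is Lipschitz. Let $q^*$ be its maximum on $\Lambda$ and $F$ its set of maximizers.

Gradients are always taken in $\theta$. Fix a positive $R\ge\operatorname{diam}C$ and define
$$s(\theta,\lambda)=\frac1R\max_{x\in C}\langle\nabla L(\theta,\lambda),\theta-x\rangle,\qquad K_\lambda=\{\theta\in C:s(\theta,\lambda)=0\}.$$
The function $s$ is continuous and nonnegative. The stationary set $K_\lambda$ is the equilibrium set of the projected gradient flow of $L(\cdot,\lambda)$. It is compact and contains every local minimizer.

## 3. The constrained actor–critic algorithm

Fix a compact convex neighborhood $C^+$ of $C$ inside the domain of $\pi^\theta$. We always take $\delta>0$ so small that $C+\delta[-1,1]^d\subset C^+$.

Time is divided into deterministic blocks $I_m=\{n_m,\dots,n_{m+1}-1\}$. At the start of block $m$, a vector $\Delta_m$ is drawn uniformly from $\{-1,1\}^d$, independently of the past. Two simulations run in parallel. At time $n\in I_m$, the first uses the policy $\pi^{\theta(n)}$ and the second uses $\pi^{\theta(n)+\delta\Delta_m}$.

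Each critic is a TD(0) recursion along one of the simulations:
$$w(n+1)=w(n)+a(n)\big[r(n)+\gamma f_{X_{n+1}}^\top w(n)-f_{X_n}^\top w(n)\big]f_{X_n}. \tag{2}$$
The critics $v$ and $v'$ run along the first and second simulation respectively, each with its own sampled cost $r(n)=c(n)+\lambda(n)^\top g(n)$. The critics $u_1,\dots,u_N$ run along the first, with $r(n)=g_k(n)$. For $n\in I_m$ they supply the estimates
$$\hat Y(n)=\frac{\bar f^\top(v'(n)-v(n))}{\delta}\,\Delta_m,\qquad \hat G_k(n)=\bar f^\top u_k(n)-\alpha_k .$$
With $\Gamma$ denoting Euclidean projection, the actor and the multipliers are updated by
$$\theta(n+1)=\Gamma_C\big(\theta(n)-b(n)\hat Y(n)\big),\qquad \lambda(n+1)=\Gamma_\Lambda\big(\lambda(n)+h(n)\hat G(n)\big). \tag{3}$$
In the *frozen* algorithm, the second recursion is replaced by $\lambda(n)\equiv\lambda$.

The relaxed cost in [1] has $g_k-\alpha_k$ in place of $g_k$. This convention is covered, provided all critics use it. Indeed, subtracting a constant from $g_k$, and that constant divided by $1-\gamma$ from $\alpha_k$, gives an equivalent C-MDP that still meets our assumptions.

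The step sizes are deterministic and nonnegative, with positive block sums $B_m=\sum_{I_m}b(n)$ and $H_m=\sum_{I_m}h(n)$.

**Assumption 4.**

(i) $a(n)$ is nonincreasing and $\sum a(n)^2<\infty$.

(ii) $\sum B_m=\sum H_m=\infty$, $\sum B_m^2<\infty$ and $H_m=o(B_m)$.

(iii) Each block has an initial segment $I_m^0$ such that
$$\sum_{I_m^0}a(n)\to\infty,\qquad\sum_{I_m^0}b(n)=o(B_m),\qquad\sum_{I_m^0}h(n)=o(H_m).$$

For example, take $a(n)=(n+1)^{-0.6}$, $b(n)=(n+1)^{-0.9}$, $h(n)=(n+1)^{-1}$ and $n_m=m^4$, and let $I_m^0$ consist of $\lceil m^{2.5}\rceil$ instants. Nested-loop schemes, in which $b$ and $h$ vanish except at the last instant of each block, are also allowed.

## 4. Convergence analysis

Assumptions 1–4 are in force throughout, except in Example 1. Write $\theta_m=\theta(n_m)$, $\lambda_m=\lambda(n_m)$ and
$$Y_m=\frac{L(\theta_m+\delta\Delta_m,\lambda_m)-L(\theta_m,\lambda_m)}{\delta}\,\Delta_m .$$
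The symbol $o(1)$ denotes a quantity that tends to zero almost surely as time tends to infinity, with all parameters fixed. Constants in $O(\cdot)$ may depend on $\delta$ and on the sample path.

### 4.1. The critics

Fix one critic. Let $\mathcal F_n$ be the history up to the moment when the actions at time $n$ are to be drawn. The policy $\pi_n$ used by the critic's simulation and its table $r_n$ of mean costs are $\mathcal F_n$-measurable. Recursion (2) reads
$$w(n+1)=w(n)+a(n)\big(r(n)f_{X_n}-M_nw(n)\big),\qquad M_n=f_{X_n}(f_{X_n}-\gamma f_{X_{n+1}})^\top .$$

Fix $\tau\in(0,1)$. A *window* is a set $W=\{t,\dots,t'-1\}$, where $t'$ is the first index with $\sum_Wa(n)\ge\tau$. Thus $\sum_Wa(n)=\tau+o(1)$.

A martingale whose increments have summable variances converges almost surely. Hence, for uniformly bounded $\mathcal F_{n+1}$-measurable $U_n$,
$$\sum_Wa(n)U_n=\sum_Wa(n)E[U_n\mid\mathcal F_n]+o(1). \tag{4}$$
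The exceptional null set does not depend on $\tau$.

**Lemma 2.** *For each window there is an SRP $\bar\pi$, with each $\bar\pi(i,\cdot)$ a convex combination of the $\pi_n(i,\cdot)$, $n\in W$, such that*
$$\sum_Wa(n)1\{X_n=i\}=\tau d^{\bar\pi}(i)+o(1),\qquad \sum_Wa(n)M_n=\tau M(\bar\pi)+o(1).$$

*Proof.* Let $\nu(i)=\sum_Wa(n)1\{X_n=i\}$. Let $\bar\pi(i,\cdot)$ be the average of the $\pi_n(i,\cdot)$ with weights $a(n)1\{X_n=i\}$, or $\pi_t(i,\cdot)$ if $\nu(i)=0$. By (4),
$$\sum_Wa(n)1\{X_n=i,\ X_{n+1}=j\}=\nu(i)P^{\bar\pi}(i,j)+o(1). \tag{5}$$
Sum over $i$. The left side becomes $\sum_Wa(n)1\{X_{n+1}=j\}$. Because $a$ is nonincreasing, this differs from $\nu(j)$ by at most $a(t)$. Therefore $\nu^\top(I-P^{\bar\pi})=o(1)$, and so $\nu^\top Q(\bar\pi)=\tau\mathbf 1^\top+o(1)$.

The matrices $Q(\pi)^{-1}$ are bounded by compactness, so Lemma 1 gives the first claim. For the second, multiply (5) by $f_i(f_i-\gamma f_j)^\top$ and sum over $i$ and $j$. ∎

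**Theorem 1.** *Almost surely, all critics are bounded. Moreover, uniformly in $n\in I_m\setminus I_m^0$, each satisfies $w(n)=w(\pi_{n_m},r_{n_m})+o(1)$, and*
$$\hat Y(n)=Y_m+o(1),\qquad \hat G(n)=G(\theta_m)+o(1). \tag{6}$$

*Proof.* The constants in $O(\cdot)$ below do not depend on $\tau$. Each step of (2) has size $O(a(n))(1+|w(n)|)$. So on late windows, $|w(n)-w(t)|=O(\tau)(1+|w(t)|)$ for $t\le n\le t'$. Summing (2) over $W$ and using Lemma 2 gives
$$w(t')=\big(I-\tau M(\bar\pi)\big)w(t)+\sum_Wa(n)r(n)f_{X_n}+\big(O(\tau^2)+o(1)\big)(1+|w(t)|). \tag{7}$$
By Lemma 1, $\|I-\tau M(\pi)\|\le1-\mu\tau+O(\tau^2)$ for every SRP $\pi$. For small $\tau$ and late windows, it follows that
$$|w(t')|\le(1-\mu\tau/2)|w(t)|+O(\tau).$$
Iterating over consecutive windows shows that $w$ is bounded.

Consequently $\hat Y$ and $\hat G$ are bounded, so $\theta$ and $\lambda$ move by $O(B_m)$ and $O(H_m)$ during block $m$. Put $\pi=\pi_{n_m}$, $r=r_{n_m}$ and $w^*=w(\pi,r)$. Then $(\pi_n,r_n)=(\pi,r)+o(1)$ on $I_m$. For a window inside $I_m$ we thus have $\bar\pi=\pi+o(1)$. By (4) and Lemma 2,
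$$\sum_Wa(n)r(n)f_{X_n}=\tau\Phi^\top D^\pi r^\pi+o(1)=\tau M(\pi)w^*+o(1).$$
Now (7) gives
$$|w(t')-w^*|\le(1-\mu\tau/2)|w(t)-w^*|+O(\tau^2)+o(1).$$

Cut $I_m$ into consecutive windows and a remainder. By Assumption 4(iii), the number of complete windows preceding any $n\in I_m\setminus I_m^0$ tends to infinity with $m$. Between the end of the last of them and time $n$, the critic moves by $O(\tau)$. Hence $|w(n)-w^*|\le O(\tau)+o(1)$, and $\tau$ is arbitrarily small.

Finally, (6) follows because $\bar f^\top w(\pi^\theta,c+\lambda^\top g)=L(\theta,\lambda)+\lambda^\top\alpha$. ∎

### 4.2. The actor

Let $\ell>0$ bound $|\nabla L|$ on $C^+\times\Lambda$, and let $\omega$ be a modulus of continuity of $\nabla L$ there. Let $\bar Y_m$ be the conditional mean of $Y_m$ given the history before $\Delta_m$ is drawn. By the mean value theorem, $Y_m=\Delta_m\Delta_m^\top\nabla L(x,\lambda_m)$ for some $x$ within $\delta\sqrt d$ of $\theta_m$. Since $E\Delta_m\Delta_m^\top=I$,
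$$|Y_m|\le d\ell,\qquad |\bar Y_m-\nabla L(\theta_m,\lambda_m)|\le d\,\omega(\delta\sqrt d). \tag{8}$$

Theorem 1 and Assumption 4(iii) give $\sum_{I_m}b(n)|\hat Y(n)-Y_m|=o(B_m)$. Projections are nonexpansive, so
$$|\theta_{m+1}-\theta_m|\le(d\ell+o(1))B_m. \tag{9}$$
For the same reason, every $x\in C$ satisfies
$$|\theta(n+1)-x|^2\le|\theta(n)-x|^2-2b(n)\langle\hat Y(n),\theta(n)-x\rangle+O(b(n)^2).$$
Sum this over $I_m$. In the inner product, replacing $\theta(n)$ by $\theta_m$ costs $O(B_m^2)$, and replacing $\hat Y(n)$ by $Y_m$ costs $o(B_m)$. Thus, uniformly in $x\in C$,
$$|\theta_{m+1}-x|^2\le|\theta_m-x|^2-2B_m\langle Y_m,\theta_m-x\rangle+o(B_m). \tag{10}$$
For the full algorithm, the same computation gives, uniformly in $\lambda'\in\Lambda$,
$$|\lambda_{m+1}-\lambda'|^2\le|\lambda_m-\lambda'|^2+2H_m\langle G(\theta_m),\lambda_m-\lambda'\rangle+o(H_m). \tag{11}$$

**Lemma 3.** *For every $\eta>0$ there are $\delta_0>0$ and a continuous function $\varphi$ on $C\times\Lambda$, with $L-\eta\le\varphi\le L$, such that the following holds for each $\delta\le\delta_0$. Almost surely, the numbers $\varphi_m=\varphi(\theta_m,\lambda_m)$ satisfy*
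$$\varphi_{m+1}\le\varphi_m-B_m\big(s(\theta_m,\lambda_m)^2-\eta\big)+\xi_m \tag{12}$$
*for all large $m$, where $\sum\xi_m$ converges. This holds for both the full and the frozen algorithm.*

*Proof.* For $\rho>0$ define the Moreau envelope
$$\varphi(\theta,\lambda)=\min_{y\in C}\Big\{L(y,\lambda)+\frac{|\theta-y|^2}{2\rho}\Big\}.$$
It is continuous. Let $y$ be the lexicographically least minimizer, which is a Borel function of $(\theta,\lambda)$, and put $e=(\theta-y)/\rho$. First-order optimality of $y$ says that
$$\langle\nabla L(y,\lambda),y-x\rangle\le\langle e,y-x\rangle\qquad(x\in C).$$
Maximizing over $x$ gives $s(y,\lambda)\le|e|$. Taking $x=\theta$ gives $|e|^2\le\langle\nabla L(y,\lambda),e\rangle$. Hence $|e|\le\ell$, $|\theta-y|\le\rho\ell$ and $L-\rho\ell^2\le\varphi\le L$.

The functions $\nabla L$ and $s$ are uniformly continuous. So we can fix $\rho$ with $\rho\ell^2\le\eta$ and
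$$\langle\nabla L(\theta,\lambda),e\rangle\ge s(\theta,\lambda)^2-\eta/3\qquad\text{on }C\times\Lambda. \tag{13}$$
Choose $\delta_0$ with $\ell d\,\omega(\delta_0\sqrt d)\le\eta/3$.

Let $y_m,e_m$ correspond to $(\theta_m,\lambda_m)$. Use $y_m$ as a trial point for $\varphi_{m+1}$ and apply (10). Since $|\lambda_{m+1}-\lambda_m|=O(H_m)=o(B_m)$,
$$\varphi_{m+1}\le L(y_m,\lambda_{m+1})+\frac{|\theta_{m+1}-y_m|^2}{2\rho}\le\varphi_m-B_m\langle Y_m,e_m\rangle+o(B_m).$$
The variables $\xi_m=B_m\langle\bar Y_m-Y_m,e_m\rangle$ are martingale differences bounded by $2d\ell^2B_m$, so their series converges almost surely. By (8) and (13), $\langle\bar Y_m,e_m\rangle\ge s(\theta_m,\lambda_m)^2-2\eta/3$. The term $o(B_m)$ is eventually at most $\eta B_m/3$, which proves (12). ∎

The remaining arguments use one fact about real sequences.

**Lemma 4.** *Let $(x_m)$ be bounded, with $x_{m+1}-x_m\to0$. Let $\sum\xi_m$ converge, and let $T_m\ge0$ with $\sum T_m=\infty$. Let $\mathcal U\subset\mathbb R$ be open, and suppose that*
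$$x_{m+1}\le x_m-T_m+\xi_m\quad\text{for all large }m\text{ with }x_m\in\mathcal U .$$
*Then $\mathcal U$ is disjoint from $[\liminf x_m,\limsup x_m]$.*

*Proof.* Suppose the two sets meet. If $x_m$ converges, it eventually lies in $\mathcal U$. Summing the inequality then gives $x_m\to-\infty$, a contradiction.

Otherwise, choose $[r,r']\subset\mathcal U$ with $\liminf x_m<r<r'<\limsup x_m$. There are arbitrarily late indices $j<j'$ with $x_j<r$, $x_{j'}>r'$ and all terms between them in $[r,r']$. For such indices,
$$r'-r<x_{j+1}-x_j+\sum_{j<m<j'}\xi_m ,$$
and the right side tends to zero. ∎

We apply Lemma 4 only to continuous functions of $(\theta_m,\lambda_m)$. These are automatically bounded, with increments tending to zero.

**Theorem 2.** *Freeze the multiplier at $\lambda$. For every $\varepsilon>0$ there is a $\delta_0>0$ such that, for each $\delta\le\delta_0$, almost surely*
$$\liminf_{n}\operatorname{dist}(\theta(n),K_\lambda)\le\varepsilon .$$
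*If the set of stationary values $\{L(\theta,\lambda):\theta\in K_\lambda\}$ contains no interval, the same holds with $\limsup$ in place of $\liminf$.*

*Proof.* Suppress $\lambda$. Since $\theta$ moves by $o(1)$ within a block, it suffices to consider $\theta_m$. By compactness, choose $\sigma>0$ with $s^2\ge2\sigma$ wherever $\operatorname{dist}(\theta,K)\ge\varepsilon/2$. For any $\eta\le\sigma$, Lemma 3 gives, for large $m$,
$$\operatorname{dist}(\theta_m,K)\ge\varepsilon/2\ \Longrightarrow\ \varphi_{m+1}\le\varphi_m-\sigma B_m+\xi_m. \tag{14}$$
As $\varphi$ is bounded, the premise must fail infinitely often. This proves the first claim.

For the second, put $\tau=\varepsilon/(4d\ell)$. The complement of $L(K)$ is dense. So it contains a finite set $V$ that meets every closed subinterval of $[\min L-1,\max L]$ of length $\sigma\tau/2$. By compactness, choose $\eta\le\min(\sigma,1)$ such that $s^2\ge2\eta$ wherever $\operatorname{dist}(L,V)\le2\eta$. Take $\varphi$ and $\delta_0$ from Lemma 3.

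For large $m$ with $\operatorname{dist}(\varphi_m,V)<\eta$, inequality (12) gives $\varphi_{m+1}\le\varphi_m-\eta B_m+\xi_m$. By Lemma 4, the interval $[\liminf\varphi_m,\limsup\varphi_m]$ misses $V$. Hence
$$\limsup\varphi_m-\liminf\varphi_m<\sigma\tau/2. \tag{15}$$

Suppose that $\operatorname{dist}(\theta_m,K)\ge\varepsilon$ for infinitely many $m$. For such an $m$, let $m'$ be the first index with $B_m+\dots+B_{m'-1}\ge\tau$. If $m$ is large, (9) gives $|\theta_j-\theta_m|\le2d\ell\tau=\varepsilon/2$ for $m\le j<m'$. So (14) applies at all these indices, and $\varphi_{m'}\le\varphi_m-\sigma\tau+o(1)$. This contradicts (15). ∎

**Remark 1.** The condition on stationary values holds whenever $K_\lambda$ is countable. This includes the case in which every equilibrium is asymptotically stable, since the equilibria are then isolated.

It also holds when $C$ is a polytope and $\pi^\theta$ has $d$ continuous derivatives, as for softmax policies on a box. Indeed, Sard's theorem [18] says that the critical values of such a real function of at most $d$ variables form a null set. Apply it on the relative interior of each face.

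### 4.3. The Lagrange multipliers

**Theorem 3.** *Suppose that, for each $\lambda\in\Lambda$, every point of $K_\lambda$ minimizes $L(\cdot,\lambda)$ over $C$. Let*
$$\mathcal E=\{(\theta,\lambda):\lambda\in F,\ \theta\in K_\lambda\}.$$
*For every $\varepsilon>0$ there is a $\delta_0>0$ such that, for each $\delta\le\delta_0$, the full algorithm satisfies*
$$\limsup_n\operatorname{dist}\big((\theta(n),\lambda(n)),\mathcal E\big)\le\varepsilon\quad\text{almost surely.}$$

*Proof.* The set $\mathcal E$ is the common zero set of the continuous nonnegative functions $L-q$ and $\operatorname{dist}(\lambda,F)$. By compactness, it suffices to show for each $\varepsilon>0$ that both have upper limit at most $\varepsilon$ along $(\theta_m,\lambda_m)$ when $\delta$ is small.

Choose $\kappa\in(0,\varepsilon/3]$ such that $q\le q^*-4\kappa$ wherever $\operatorname{dist}(\lambda,F)\ge\varepsilon$. By hypothesis, $s>0$ wherever $L>q$. So we can choose $\eta\in(0,\kappa]$ such that $s^2\ge2\eta$ wherever $L-q\ge\kappa$. Take $\varphi$ and $\delta_0$ from Lemma 3.

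Put $x_m=\varphi_m-q(\lambda_m)$. If $x_m>\kappa$, then $L-q>\kappa$ at $(\theta_m,\lambda_m)$. Since $q(\lambda_{m+1})-q(\lambda_m)=o(B_m)$, for large $m$ inequality (12) then gives
$$x_{m+1}\le x_m-\eta B_m/2+\xi_m .$$
Lemma 4 with $\mathcal U=(\kappa,\infty)$ yields $\limsup x_m\le\kappa$. Hence, for all large $m$,
$$L(\theta_m,\lambda_m)\le q(\lambda_m)+3\kappa. \tag{16}$$

Next put $x'_m=\operatorname{dist}(\lambda_m,F)^2$, and let $\lambda'$ be a point of $F$ nearest to $\lambda_m$. For large $m$ with $x_m'>\varepsilon^2$, (16) gives
$$\langle G(\theta_m),\lambda_m-\lambda'\rangle=L(\theta_m,\lambda_m)-L(\theta_m,\lambda')\le q(\lambda_m)+3\kappa-q^*\le-\kappa .$$
By (11), $x'_{m+1}\le x'_m-\kappa H_m$ for all large such $m$. Lemma 4 with $\mathcal U=(\varepsilon^2,\infty)$ yields $\limsup x'_m\le\varepsilon^2$. ∎

We now identify the limit when the actor has a single equilibrium for each multiplier.

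**Corollary 1.** *Suppose that each $K_\lambda$ is a single point $\theta^\lambda$. Then Theorem 3 applies, $\mathcal E=\{\theta^*\}\times F$ for some $\theta^*$, and every point of $\mathcal E$ is a saddle point of $L$ on $C\times\Lambda$.*

*Suppose also that some $\theta^0\in C$ has $G_k(\theta^0)\le-\zeta<0$ for all $k$, and that $\lambda_{\max}>(J(\theta^0)-\min_CJ)/\zeta$. Then $\theta^*$ is feasible and optimal for (1).*

*Proof.* The point $\theta^\lambda$ must be the minimizer of $L(\cdot,\lambda)$, so Theorem 3 applies. Fix $\lambda^*\in F$ and put $\theta^*=\theta^{\lambda^*}$. For $\lambda\in\Lambda$ and $t\in(0,1]$, let $\tilde\lambda=\lambda^*+t(\lambda-\lambda^*)$ and $\tilde\theta=\theta^{\tilde\lambda}$. Then
$$q^*\ge q(\tilde\lambda)=L(\tilde\theta,\lambda^*)+t\langle G(\tilde\theta),\lambda-\lambda^*\rangle\ge q^*+t\langle G(\tilde\theta),\lambda-\lambda^*\rangle .$$
As $t\downarrow0$, every limit point of $\tilde\theta$ minimizes $L(\cdot,\lambda^*)$, so $\tilde\theta\to\theta^*$. Therefore
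$$\langle G(\theta^*),\lambda-\lambda^*\rangle\le0\qquad(\lambda\in\Lambda), \tag{17}$$
which is the saddle point property. For any $\lambda\in F$, it gives $L(\theta^*,\lambda)\le q^*=q(\lambda)$, so $\theta^\lambda=\theta^*$.

Under the further hypothesis,
$$\min_C J=q(0)\le q^*\le L(\theta^0,\lambda^*)\le J(\theta^0)-\zeta\sum_k\lambda_k^* ,$$
so every $\lambda_k^*<\lambda_{\max}$. Then (17) gives $G(\theta^*)\le0$ and $\langle\lambda^*,G(\theta^*)\rangle=0$. For every feasible $\theta$, it follows that $J(\theta^*)=L(\theta^*,\lambda^*)\le L(\theta,\lambda^*)\le J(\theta)$. ∎

**Remark 2 (local version).** Let $C_0\subset C$ and $\Lambda_0\subset\Lambda$ be nonempty, compact and convex, and define $s,K_\lambda,q,F,\mathcal E$ relative to them. Suppose the hypothesis of Theorem 3 holds for these sets. Then its conclusion holds almost surely on the event that the iterates eventually remain in $C_0\times\Lambda_0$.

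To see this, define $\varphi$ using $C_0$, and set $\xi_m=0$ when $(\theta_m,\lambda_m)\notin C_0\times\Lambda_0$. Inequalities (10) and (11) hold for comparison points in the smaller sets. So the proofs of Lemma 3 and Theorem 3 apply unchanged on that event.

Suppose further that the local sets $K_\lambda$ are singletons, and that $C_0\times\Lambda_0$ is a neighborhood in $C\times\Lambda$ of some $(\theta^*,\lambda^*)\in\mathcal E$ with all $\lambda_k^*<\lambda_{\max}$. Then (17) holds on $\Lambda_0$ and extends to $\Lambda$ by linearity. The end of the preceding proof shows that $\theta^*$ is feasible and locally optimal for (1).

### 4.4. Three examples

All three examples have one state and the feature $f=1$, so the TD fixed points are the true values. The action is a triple $(z_1,z_2,z_3)$ of independent bits, each equal to $1$ with probability $\theta$. Take $C=[1/4,3/4]$, $\Lambda=[0,2]$ and $\delta<1/4$. With $g=(1-\gamma)(1-z_1)$ and $\alpha=1/2$, we have $G(\theta)=1/2-\theta$.

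**Example 1 (perturbations cannot be redrawn at every instant).** Let $c=(1-\gamma)z_1$ and freeze $\lambda=0$, so that $L=\theta$ and $K_0=\{1/4\}$. Use blocks of length one, with $a(n)\le1$ and $\sum b(n)^2<\infty$. Start from $\theta(0)=1/2$, with $v$ and $v'$ in $[0,1]$, where they then remain.

Both $v(n)$ and $v'(n)$ are computed before $\Delta_n$ is drawn. So the increments $-b(n)\hat Y(n)$ are conditionally symmetric martingale differences, bounded by $b(n)/\delta$. By Kolmogorov's inequality, for large $n_0$ their partial sums from $n_0$ on stay in $[-1/16,1/16]$ with conditional probability at least $1/2$. The first $n_0$ increments are all nonnegative with probability at least $2^{-n_0}$.

When both events occur, $\theta(n_0)\ge1/2$. Measuring from the last time that $\theta$ was at least $1/2$, we get $\theta(n)\ge3/8$ for all $n\ge n_0$. Both conclusions of Theorem 2 therefore fail for $\varepsilon<1/8$, whatever the value of $\delta$.

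**Example 2 (there may be no local saddle point).** Let $c=(1-\gamma)(2z_1-z_1z_2)$, so that $\partial_\theta L=2-2\theta-\lambda$. The problem is strictly feasible. Since $L$ is strictly concave in $\theta$, its local minimizers are endpoints of $C$.

At $\theta=1/4$, maximizing in $\lambda$ forces $\lambda=2$, where $\partial_\theta L<0$. At $\theta=3/4$, it forces $\lambda=0$, where $\partial_\theta L>0$. In neither case is $\theta$ a local minimizer. So Assumptions 1–4 alone cannot imply convergence to a local saddle point.

**Example 3 (the neighborhood is needed).** Let $c=(1-\gamma)z_1z_2z_3$, so that $J=\theta^3$. Corollary 1 applies, with $\mathcal E=\{(1/2,3/4)\}$. Here $\bar Y_m=3\theta_m^2+\delta^2-\lambda_m$, which is exactly the derivative of $L+\delta^2\theta$.

In Lemma 3, the smallness of $\delta$ served only to bound the bias in (8). So for fixed $\delta$, the proofs of Lemma 3 and Theorem 3 apply to $L+\delta^2\theta$ for every $\eta$ and $\varepsilon$. The iterates therefore converge almost surely to its unique saddle point $(1/2,\,3/4+\delta^2)$, which is not in $\mathcal E$.

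## 5. Concluding remarks

With each perturbation held over a block, the analysis of the constrained actor–critic algorithm reduces to a contraction over windows, one descent inequality and one lemma on real sequences. Stability of the critics is proved rather than assumed. No aperiodicity, second derivatives or regularity of the boundary of $C$ is required.

Two questions remain open here. One is whether the condition on stationary values can be removed from Theorem 2 for policies that are only continuously differentiable. The other is how the full algorithm behaves when the actor keeps switching between local minima, a case that neither Theorem 3 nor Remark 2 covers.

## References

[1] S. Bhatnagar, An actor–critic algorithm with function approximation for discounted cost constrained Markov decision processes, Systems Control Lett. 59 (2010) 760–766.

[2] E. Altman, Constrained Markov Decision Processes, Chapman and Hall/CRC, 1999.

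[3] V.S. Borkar, An actor-critic algorithm for constrained Markov decision processes, Systems Control Lett. 54 (2005) 207–213.

[4] J.C. Spall, Multivariate stochastic approximation using a simultaneous perturbation gradient approximation, IEEE Trans. Automat. Control 37 (1992) 332–341.

[5] S. Bhatnagar, K. Lakshmanan, An online actor–critic algorithm with function approximation for constrained Markov decision processes, J. Optim. Theory Appl. 153 (2012) 688–708.

[6] L.A. Prashanth, M. Ghavamzadeh, Variance-constrained actor-critic algorithms for discounted and average reward MDPs, Mach. Learn. 105 (2016) 367–417; arXiv:1403.6530.

[7] L.A. Prashanth, M.C. Fu, Risk-sensitive reinforcement learning via policy gradient search, Found. Trends Mach. Learn. 15 (5) (2022); arXiv:1810.09126.

[8] P. Panda, S. Bhatnagar, Finite-time analysis of three-timescale constrained actor-critic and constrained natural actor-critic algorithms, UAI 2024; arXiv:2310.16363.

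[9] V. Mahadevan, C. Chen, S.D. Liu, S. Zhang, Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning, ICML 2026; arXiv:2605.31172.

[10] J.N. Tsitsiklis, B. Van Roy, An analysis of temporal-difference learning with function approximation, IEEE Trans. Automat. Control 42 (1997) 674–690.

[11] V.S. Borkar, Stochastic approximation with 'controlled Markov' noise, Systems Control Lett. 55 (2006) 139–145.

[12] H.J. Kushner, D.S. Clark, Stochastic Approximation Methods for Constrained and Unconstrained Systems, Springer, 1978.

[13] G.J. Gordon, Reinforcement learning with function approximation converges to a region, in: Advances in Neural Information Processing Systems 13, 2001.

[14] D. Davis, D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, SIAM J. Optim. 29 (2019) 207–239.

[15] S. Pougkakiotis, D.S. Kalogerias, A zeroth-order proximal stochastic gradient method for weakly convex stochastic optimization, arXiv:2205.01633.

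[16] D. Davis, D. Drusvyatskiy, S. Kakade, J.D. Lee, Stochastic subgradient method converges on tame functions, Found. Comput. Math. 20 (2020) 119–154.

[17] K.C. Kiwiel, Convergence of approximate and incremental subgradient methods for convex optimization, SIAM J. Optim. 14 (2004) 807–840.

[18] A. Sard, The measure of the critical values of differentiable maps, Bull. Amer. Math. Soc. 48 (1942) 883–890.
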